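# Contraction with Frozen Coefficients Decides Which Gradient Update Rules Generalize

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization bounds for sharpness-aware minimization (SAM) and related optimizers often rest on showing that the update is a contraction. We determine when this is necessary. We study update rules that query any fixed number of gradients of one example and combine them with coefficients depending on their inner products. On smooth strongly convex losses, apart from borderline cases, such a rule has one of three dimension-free worst-case generalization rates. If the update contracts, the rate is $1/n$. If it contracts only after its coefficients are frozen, the rate is $n^{-1/2}$ up to logarithms. If the frozen update can expand, the rule can memorize the training set and incur a constant gap. As consequences, we find the exact perturbation radius at which SAM stops generalizing, and show that renormalization leaves this radius unchanged while it can worsen the rate below it. We also find the strongest gradient-norm penalty that any such rule can apply without overfitting.

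## 1 Introduction

Given a training set $S=(z_1,\dots,z_n)$ drawn i.i.d. from a distribution $\mathfrak D$, a learner runs an optimizer on
$$F_S(w)=\frac1n\sum_{i=1}^n f(w,z_i)$$
and hopes that the population risk $F_{\mathfrak D}(w)=\mathbb E_z f(w,z)$ stays close to $F_S(w)$. For stochastic gradient descent (SGD) on smooth strongly convex losses, Hardt et al. (2016) showed that it does. Each step is a contraction, so one example has little influence, and the expected gap is $O(1/n)$ in every dimension and after any number of steps.

Sharpness-aware methods (Foret et al., 2021) use a more elaborate step. With $g_1=\nabla f(w,z)$, unnormalized SAM (Andriushchenko and Flammarion, 2022) descends along $g_2=\nabla f(w+\rho g_1,z)$. Stable SAM, or SSAM (Tan et al., 2024), descends along $\gamma g_2$, where $\gamma=\|g_1\|/\|g_2\|$.

Tan et al. apply the contraction argument to both methods for small $\rho$. Their argument for SSAM uses the same factor $\gamma$ on the two trajectories being compared, although each trajectory computes its own. What it establishes is therefore contraction *with the coefficient frozen*. Does this weaker property imply generalization? When it fails, does the method overfit, or does only the proof break down?

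We answer both questions for a general class of update rules. Our contributions are the following.

1. We attach two numbers to a rule: a true margin $m_{\rm tr}$, which measures contraction of the actual update, and a frozen margin $m_{\rm fr}$. Their signs determine the worst-case gap (Theorem 10).

| Margins | Worst-case gap |
|---|---|
| $m_{\rm tr}>0$, Lipschitz update | $\Theta(1/n)$ |
| $m_{\rm tr}<0<m_{\rm fr}$ | $n^{-1/2}$, up to a factor $\log^2 n$ |
| $m_{\rm fr}<0$ | at least a constant, with high probability |

2. For $\mu$-strongly convex, $L$-smooth losses with condition number $\kappa=L/\mu$, SAM and SSAM both generalize below, and overfit above, the radius
$$\rho_*=\frac{4\sqrt{\mu L}}{(L+\mu)(L-\mu-2\sqrt{\mu L})},\tag{1}$$
where $\rho_*=\infty$ if $\kappa\le3+2\sqrt2$. Below $\rho_*$, SAM has rate $1/n$, while SSAM has rate $n^{-1/2}$ up to logarithms whenever $\kappa>9$.

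3. No rule in the class, whatever its number of queries, can apply a gradient-norm penalty stronger than $1/L$ and generalize at every condition number. A rule with the same cost as SAM attains this limit.

Section 2 discusses earlier work and Section 3 defines the rules and their margins. Section 4 proves the classification, which Section 5 applies to sharpness-aware training.

## 2 Related Works

The closest studies fall into two groups.

The first concerns stability (Bousquet and Elisseeff, 2002) and contraction. The SAM bound of Tan et al. (2024) needs $\rho<4\mu^2/(L(L-\mu)^2)$. For large $\kappa$ this is about $4/(L\kappa^2)$, whereas $\rho_*\sim4/(L\sqrt\kappa)$. Sun and Lin (2026) prove stability of SAM on shallow networks for a radius that shrinks with the training horizon. Sanz-Serna and Zygalakis (2020), following Dahlquist and Jeltsch (1979), study contractivity of Runge–Kutta schemes and show that the explicit midpoint rule can expand on convex functions. Boudou et al. (2026) show that only positively affine aggregation of gradients preserves monotonicity on all convex functions, and derive stability penalties for other aggregation rules. Expansion of this kind does not by itself imply overfitting, as our middle regime shows.

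The second group bounds the gap or the risk directly. Park et al. (2022) cover the trajectories of finitely many contractions per example, and Sachs et al. (2023) recast this through an algorithm-dependent Rademacher complexity. Their bounds deteriorate as the learning rate decreases. Our upper bound combines their idea with Maurey's sampling argument (Pisier, 1981). For lower bounds, we borrow the coding device of Feldman (2016). We also borrow the idea of storing the sample in the iterate, which Livni (2024) and Schliserman et al. (2024) used for non-smooth losses. Schliserman et al. (2025) show that normalized full-batch SAM can have constant population risk on smooth convex losses without strong convexity.

Our losses are both smooth and strongly convex, so SGD generalizes on all of them, and the construction works for every rule with a negative frozen margin. We know of no earlier necessary and sufficient criterion for such a class of rules.

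## 3 Methodology

Fix $0<\mu<L$. Let $\mathcal F$ be the class of $\mu$-strongly convex, $L$-smooth functions on Euclidean spaces of any finite dimension.

> **Algorithm 1: an update rule with $k$ queries.** Start at $w_0=0$. For $t=0,\dots,T-1$:
> 1. Draw $z$ uniformly from $S$, independently of the past, and put $f=f(\cdot,z)$.
> 2. For $j=1,\dots,k$, set $u_j=w_t+\sum_{i<j}a_{ji}g_i$ and $g_j=\nabla f(u_j)$.
> 3. Set $w_{t+1}=w_t-\eta D_f(w_t)$, where $D_f(w_t)=\sum_jb_jg_j$.

Each coefficient is a function of the Gram matrix of the gradients already computed in the current step. If $g_1=0$, the step is zero. Such a rule commutes with translations and orthogonal maps.

SAM has $a_{21}=\rho$ and $b=(0,1)$, and SSAM has $b=(0,\|g_1\|/\|g_2\|)$. Clipped SGD, normalized SAM, multi-step SAM and same-sample extragradient also have this form.

We call $c=(a,b)$ the *tableau* of the step. Let $\mathcal C$ be the set of tableaux that the rule produces on functions in $\mathcal F$ at points with $g_1\ne0$. For a fixed $c$, the *frozen field* $D_{c,f}$ is obtained by using $c$ at every point.

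Call a symmetric matrix *admissible* if its spectrum lies in $[\mu,L]$. For $H=(H_1,\dots,H_k)$, define the matrix $J_c(H)$ by
$$J_c(H)x=\sum_jb_jp_j,\qquad p_j=H_j\Big(x+\sum_{i<j}a_{ji}p_i\Big).\tag{2}$$
When every $H_j=hI$, this matrix is a scalar, denoted $\nu_c(h)$. Let
$$m(c)=\inf\frac{\langle x,J_c(H)x\rangle}{\|b\|_1},$$
where the infimum is over unit vectors and admissible matrices in all dimensions. The two margins are
$$m_{\rm fr}=\inf_{c\in\mathcal C}m(c),\qquad m_{\rm tr}=\inf_{f\in\mathcal F,\ w\ne v}\frac{\langle D_f(w)-D_f(v),w-v\rangle}{\|w-v\|^2}.$$

**Assumption 1.**

- (a) The coefficients are Lipschitz near every Gram matrix that arises on $\mathcal F$ with $g_1\neq0$, and $b\ne0$ there.
- (b) The set $\mathcal C$ is bounded.
- (c) The tableaux produced with pairwise distinct query points are dense in $\mathcal C$.
- (d) For each $c\in\mathcal C$, there is an $h\in(\mu,L)$ with $\nu_c(h)>0$.

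Part (c) excludes redundant queries. Part (d) asks that each tableau descend on at least one isotropic quadratic.

## 4 Theoretical Analysis

### 4.1 Notations and Preliminaries

A *problem* is a distribution and a loss with $f(\cdot,z)\in\mathcal F$, $f(0,z)=0$ and $\|\nabla f(0,z)\|\le G$ for all $z$. Such losses are uniformly Lipschitz on each ball, and adding a common constant makes them non-negative. Write
$$\operatorname{gap}(w)=F_{\mathfrak D}(w)-F_S(w),\qquad \mathcal E_n=\sup\big|\mathbb E\operatorname{gap}(w_T)\big|.$$
The supremum is over all problems, dimensions, horizons $T$ and learning rates $\eta\in(0,\eta_0]$, where $\eta_0$ is a sufficiently small constant. Positive constants $c_0,C$ may depend on the rule and on $\mu,L,G,\eta_0$, but never on $n,T,\eta$ or the dimension. Put $\bar h=(L+\mu)/2$ and $r=(L-\mu)/2$.

**Lemma 1.**

- (a) *We have $p=Hx$ for some admissible $H$ if and only if $\|p-\bar hx\|\le r\|x\|$, or equivalently $\|p\|^2+\mu L\|x\|^2\le(\mu+L)\langle p,x\rangle$.*
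- (b) *For $f\in\mathcal F$ and any $w,v$, there are admissible matrices with $D_{c,f}(w)-D_{c,f}(v)=J_c(H)(w-v)$.*
- (c) *The infimum $m(c)$ is attained in dimension $k+1$ and is continuous on $\{b\neq0\}$.*

*Proof.* Admissibility means $\|H-\bar hI\|\le r$. Every vector of norm at most $r\|x\|$ is the image of $x$ under a symmetric orthogonal map scaled by at most $r$. This proves (a).

The coercivity inequality for $\mathcal F$ (Nesterov, 2004, Theorem 2.1.12) is the last inequality in (a), with $x=u-u'$ and $p=\nabla f(u)-\nabla f(u')$. Applying it at each query gives (b).

For (c), compressing the $H_j$ to the span of $x,p_1,\dots,p_k$ preserves admissibility and (2). So $m(c)$ is the minimum of a continuous function over a fixed compact set. ∎

Call a field $V$ *good*, with parameters $m,\Lambda,B>0$, if it is $\Lambda$-Lipschitz, $\|V(0)\|\le B$, and $\langle V(w)-V(v),w-v\rangle\ge m\|w-v\|^2$ for all $w,v$. Convex combinations of good fields are good. Our fields vanish at the minimizer of the loss, so we can always take $B=\Lambda G/\mu$.

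**Lemma 2.** *If $V$ is good and $0\le s\le m/\Lambda^2$, then $I-sV$ is $(1-sm/2)$-Lipschitz and preserves the ball of radius $R=2B/m$ about $0$.*

*Proof.* Squared distances are multiplied by at most $1-2sm+s^2\Lambda^2\le1-sm$. Also $(1-sm/2)R+sB=R$. ∎

### 4.2 Analysis of Rules with a Positive Margin

#### 4.2.1 Stability

We begin with the classical regime, where the upper bound is the argument of Hardt et al. (2016).

**Theorem 3.** *If $m_{\rm tr}>0$ and the fields $D_f$, $f\in\mathcal F$, have a common Lipschitz constant, then $c_0/n\le\mathcal E_n\le C/n$.*

*Proof.* The fields $D_f$ are good. Run the rule with the same indices on two samples that differ in one example. By Lemma 2, the distance $\delta_t$ between the runs satisfies
$$\mathbb E\delta_{t+1}\le(1-\eta m_{\rm tr}/2)\,\mathbb E\delta_t+C\eta/n.$$
Hence $\mathbb E\delta_T\le C/n$, and the losses of the two outputs on any example differ by at most $C/n$ in expectation. Exchanging a training example with a test example gives $|\mathbb E\operatorname{gap}(w_T)|\le C/n$.

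For the lower bound, take $f(w,\xi)=\mu w^2/2-G\xi w$ with a uniform sign $\xi$. The first step gives $w_1=\eta a\xi$, where $\xi$ is the sampled sign and $a\ge m_{\rm tr}G/\mu$. Thus $\mathbb E\operatorname{gap}(w_1)=\eta aG/n$. ∎

#### 4.2.2 Generalization without Stability

Suppose that $\mathcal C$ is bounded and $m=m_{\rm fr}>0$. Let $\widehat{\mathcal C}$ consist of the normalized tableaux $(a,b/\|b\|_1)$. By Lemma 1, the fields $D_{c,f(\cdot,z)}$ with $c\in\widehat{\mathcal C}$ are good with common parameters. On the ball of radius $R$ they are also uniformly Lipschitz in $c$. For small $\eta_0$, each step of the rule has the form
$$w\mapsto w-sD_{c,f(\cdot,z)}(w),\qquad c\in\widehat{\mathcal C},\quad 0\le s\le m/\Lambda^2.\tag{3}$$
We call $s$ the length of the step.

**Lemma 4.** *Fix $2n$ examples, with $n\ge2$. Let $\mathcal K$ be the set of points reachable from $0$ by finitely many steps (3) on these examples. For $0<\epsilon\le1$, its covering number satisfies*
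$$\log N(\mathcal K,\epsilon)\le C\epsilon^{-2}\log^2(n/\epsilon).$$

*Proof.* It suffices to treat small $\epsilon$ and cover at radius $C\epsilon$. Split a sequence of steps into blocks as follows. Each step longer than $\epsilon^2$ is its own block. Each run of the remaining steps is cut greedily into blocks of total length in $[\epsilon^2,2\epsilon^2]$, with possibly one shorter block at its end.

Any two consecutive blocks have total length at least $\epsilon^2$. Keep the last $N_0=O(\epsilon^{-2}\log(1/\epsilon))$ blocks, with $N_0$ chosen so that their total length is at least $(4/m)\log(1/\epsilon)$. If there are fewer blocks, keep all of them.

Build a comparison path $v$, starting from $0$ at the first kept block. Copy each long step. Replace any other block, with lengths $s_t$, fields $V_t$ and total length $s$, by one step of length $s$ along $V_\iota$, where $\Pr(\iota=t)=s_t/s$.

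Put $\bar V=\sum_t(s_t/s)V_t$. Across this block, the original path moves from $w$ to $w_+=w-s\bar V(w)+O(s^2)$. The comparison point $v_+$ has conditional mean $v-s\bar V(v)$ and conditional variance $O(s^2)$. Applying Lemma 2 to $\bar V$,
$$\mathbb E\big[\|v_+-w_+\|^2\mid v\big]\le\big((1-\tfrac{sm}2)\|v-w\|+Cs^2\big)^2+Cs^2\le(1-\tfrac{sm}2)\|v-w\|^2+Cs\epsilon^2.$$
The last bound also holds for copied steps. The initial error is at most $R$, and is zero if no block was discarded. So the final mean squared error is at most $C\epsilon^2$.

Every point of $\mathcal K$ is therefore within $C\epsilon$ of the result of $N_0$ steps (3), allowing steps of length zero. Round their lengths and tableaux to nets of mesh $\epsilon/N_0$. The steps are non-expansive, so this costs another $C\epsilon$. At most $\big(2n(CN_0/\epsilon)^{k^2+1}\big)^{N_0}$ sequences remain. ∎

**Theorem 5.** *If $\mathcal C$ is bounded and $m_{\rm fr}>0$, then for every problem, every $T$, every $\eta\le\eta_0$ and $n\ge2$,*
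$$\mathbb E|\operatorname{gap}(w_T)|\le C\,\frac{\log^2n}{\sqrt n}.$$

*Proof.* Let $S'$ be an independent sample and form $\mathcal K$ from $S\cup S'$. This set contains $w_T$ and is unchanged by exchanging $z_i$ with $z_i'$. With independent uniform signs $\sigma_i$, symmetrization gives
$$\mathbb E|\operatorname{gap}(w_T)|\le\mathbb E\sup_{w\in\mathcal K}\Big|\frac1n\sum_i\sigma_i\big(f(w,z_i')-f(w,z_i)\big)\Big|.$$
The summands are uniformly Lipschitz on $\mathcal K$ and vanish at $0\in\mathcal K$. Dudley's entropy bound, truncated at $n^{-1/2}$ (see Srebro et al., 2010), bounds the right side by
$$\frac C{\sqrt n}\Big(1+\int_{n^{-1/2}}^\infty\sqrt{\log N(\mathcal K,\epsilon)}\,d\epsilon\Big).$$
The integrand vanishes for $\epsilon\geq R$, and Lemma 4 finishes the proof. ∎

#### 4.2.3 The Cost of Freezing

The loss from $1/n$ to $n^{-1/2}$ occurs for every rule whose actual update can expand.

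**Theorem 6.** *Let Assumption 1(a,b) hold and let $m_{\rm tr}<0<m_{\rm fr}$. For sufficiently large $G$ and $n$, we have $\mathcal E_n\ge c_0/\sqrt n$.*

*Proof.* We build a problem in which one unstable direction amplifies a sample mean.

*Step 1: an unstable direction.* After a rigid motion, there is a function $\phi(y,x)$ in $\mathcal F$, with $y\in\mathbb R$, for which
$$\Delta(y)=-\langle D_\phi(y,0),e_1\rangle$$
fails to be non-increasing. The function $\Delta$ is continuous. It is locally Lipschitz except possibly where the line meets the minimizer of $\phi$. Hence $\Delta'>0$ on a set of positive measure.

Only countably many points of that set are zeros of $\Delta$, since each such zero is isolated. Also, $\partial_y\phi(y,0)$ vanishes at most once. After a translation and possibly a reflection, we may thus assume
$$\Delta'(0)=\lambda>0,\qquad\Delta(0)=\beta>0,\qquad\partial_y\phi(0)=\beta'\ne0,\qquad\phi(0)=0.$$
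Let $\Delta_o,\Delta_e$ be the odd and even parts of $\Delta$, and let $\phi_o$ be the odd part of $\phi(\cdot,0)$. Choose $\delta>0$ such that, for $0<|y|\le2\delta$, we have $\nabla\phi(y,0)\ne0$ and
$$\frac\lambda2\le\frac{\Delta_o(y)}y\le2\lambda,\qquad\frac\beta2\le\Delta_e(y)\le2\beta,\qquad\frac{\phi_o(y)}{\beta'y}\ge\frac12.\tag{4}$$

*Step 2: the problem.* Let $z=(\xi,\alpha)$ be uniform on $\{\pm1\}\times[n^3]$, and call $\alpha$ its color. For $w=(y,x^1,\dots,x^{n^3})$, put
$$f(w,z)=\phi(\xi y,x^\alpha)+\frac\mu2\sum_{\alpha'\ne\alpha}\|x^{\alpha'}\|^2.$$
The iterates stay in the ball of radius $R$, and blocks of unsampled colors stay zero. Samples with a repeated color contribute $O(1/n)$ to the expected gap, so assume that the colors are distinct. If $\hat\xi$ is the sample mean of the signs, then
$$\operatorname{gap}(w)=-\hat\xi\,\phi_o(y)+O\Big(\frac1n\sum_\alpha\|x^\alpha\|\Big).\tag{5}$$
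By Cauchy–Schwarz, the last term is always $O(n^{-1/2})$. For a constant $A\ge3$, Hoeffding's inequality then shows that the event $|\hat\xi|>A/\sqrt n$ contributes at most $Ce^{-A^2/4}/\sqrt n$ in absolute value.

*Step 3: the mean dynamics.* Fix a sample with $|\hat\xi|\le A/\sqrt n$, where $n$ is large in terms of $A$. Consider
$$\dot w=-\frac1n\sum_iD_{f(\cdot,z_i)}(w),\qquad w(0)=0.$$
Suppose $|y|\le2\delta$ and $\sum_\alpha\|x^\alpha\|^2$ is small. In a step of color $\alpha$, the other blocks enter the Gram matrix only quadratically. Induction over the queries shows that the tableau and the $(y,x^\alpha)$-parts of the gradients are within $O(\|x^\alpha\|+\sum_{\alpha'}\|x^{\alpha'}\|^2)$ of their values when all blocks vanish.

The field on another block $\alpha'$ is $\nu_c(\mu)x^{\alpha'}$. Here $\nu_c(\mu)\ge m_{\rm fr}\|b\|_1$ is bounded below, by compactness of the range of $y$. So each sampled block decays at a constant rate and is forced at rate $O(1/n)$. Consequently $\|x^\alpha\|\le C/n$ and $\sum_\alpha\|x^\alpha\|^2\le C/n$ for as long as $|y|\le2\delta$, and
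$$\dot y=\Delta_o(y)+\hat\xi\,\Delta_e(y)+O(1/n).\tag{6}$$

*Step 4: amplification.* Define
$$\tau(\epsilon)=\int_0^\delta\frac{dy}{\Delta_o(y)+\epsilon},\qquad\epsilon_1=\frac\beta{4\sqrt n},\qquad\epsilon_2=\frac{3\beta A}{\sqrt n},\qquad\tau=\tau(\epsilon_2).$$
By (4) and (6), $|y|\le\delta$ up to time $\tau$. Moreover, $y$ has the sign of $\hat\xi$ whenever $|\hat\xi|\ge n^{-3/4}$. If $|\hat\xi|\ge n^{-1/2}$, then $\frac d{dt}|y|\ge\Delta_o(|y|)+\epsilon_1$, and hence
$$\frac1{2\lambda}\log\frac{2\lambda\delta+\epsilon_1}{2\lambda|y(\tau)|+\epsilon_1}\le\int_{|y(\tau)|}^\delta\frac{dy}{\Delta_o(y)+\epsilon_1}\le\tau(\epsilon_1)-\tau(\epsilon_2)\le\frac2\lambda\log(12A).$$
For large $n$, this gives $|y(\tau)|\ge\delta(12A)^{-4}/2$. By the central limit theorem, $1\le\sqrt n|\hat\xi|\le A$ has probability at least $1/4$.

Now fix $n$, take $T=\lfloor\tau/\eta\rfloor$ and let $\eta\to0$. The fields are Lipschitz near the solution, and the accumulated sampling noise is a martingale of variance $O(\eta\tau)$. By the inequalities of Doob and Gronwall, $w_T\to w(\tau)$ in probability. Using (4) and (5),
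$$\liminf_{\eta\to0}\mathbb E\big[-\operatorname{sign}(\beta')\operatorname{gap}(w_T)\big]\ge\frac{c_0A^{-4}-Ce^{-A^2/4}}{\sqrt n}-Cn^{-3/4}.$$
The constants do not depend on $A$, so a large $A$ proves the theorem. ∎

### 4.3 Analysis of Rules with a Negative Frozen Margin

A *witness* is a function $\phi\in\mathcal F$ with $\phi(0)=0$ and $\nabla\phi(0)\ne0$ such that, when the rule is applied at $0$:

- the queries $u_1=0,u_2,\dots,u_k$ are distinct;
- the coefficients are continuous near the Gram matrices encountered;
- the tableau $c$ has $m(c)<0$, and $\nu:=\nu_c(h)>0$ for some $h\in(\mu,L)$.

We show that a single witness forces overfitting. The construction uses small constants $\epsilon,r_0,s,\theta,\eta_0$, chosen in this order. In this subsection, $C$ and $O(\cdot)$ do not depend on these constants or on the number $K$ of colors, while $C'$ may depend on the five constants.

#### 4.3.1 An Amplifier

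Replace $\phi$ by $(1-t)\phi+th\|\cdot\|^2/2$ with $t>0$ small. It remains a witness, and its curvature now lies strictly inside $(\mu,L)$. By Lemma 1, choose symmetric $H_j$ on $\mathbb R^{k+1}$, with spectra in $(\mu,L)$, such that $J=J_c(H)$ satisfies
$$\langle e_1,Je_1\rangle=-\lambda<0.$$

If an input $q$ is added to $p_1$ in (2), the output becomes $Jx+Wq$ for a matrix $W$. We may assume that $W$ is invertible. Indeed, for $H_j=h_jI$ it is the scalar
$$\sum_{1=j_0<\dots<j_l}b_{j_l}\prod_{i=1}^lh_{j_i}a_{j_ij_{i-1}},$$
and different chains give different monomials in the $h_j$. Some chain has a nonzero coefficient, because $b\neq0$ and, the queries being distinct, every row $j>1$ of $a$ is nonzero. So $\det W$ is a nonzero polynomial in $H$, and a small perturbation of $H$ suffices. Put $\xi=W^{-1}e_1$.

Choose $\delta>0$ such that $h$, the spectra of the $H_j$ and the curvature of $\phi$ lie in $[\mu+4\delta,L-4\delta]$. Lemma 14 in the appendix gives even, smooth, compactly supported functions $P_j$ on $\mathbb R^{k+1}$ with two properties:

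- $P_j(X)=\frac12\langle X,(H_j-hI)X\rangle$ on a ball as large as we wish;
- $hI+t\nabla^2P_j$ has spectrum in $[\mu+3\delta,L-3\delta]$ for all $t\in[0,1]$.

A *cell* has state $(y,v^1,\dots,v^K)$ with $y\in\mathbb R$ and $v^\alpha\in\mathbb R^k$, and starts at zero. A step has a color $\alpha\in[K]$, an input $q$ with $\|q\|\le1$, and a tableau $c'$ with $\|c'-c\|\le\epsilon$. Write $\nu'=\nu_{c'}(h)\in[\nu/2,2\nu]$. The step multiplies each $v^{\alpha'}$, $\alpha'\ne\alpha$, by $1-\eta\nu'$. It replaces the *active part* $X=(y,v^\alpha)$ by $X-\eta\Gamma$, where
$$U_j=X+\sum_{i<j}a'_{ji}\Gamma_i,\qquad\Gamma_j=hU_j+\nabla P_j(U_j)+\mathbf 1_{j=1}\,q,\qquad\Gamma=\sum_jb_j'\Gamma_j.$$
Take the ball above large enough to contain all $U_j$ whenever $\|X\|\le2$, $\|q\|\le1$ and $\|c'-c\|\le1$. Then
$$\|\Gamma-\nu'X\|\le C\min\{1,\|X\|+\|q\|\},\tag{7}$$
$$\|\Gamma-JX-Wq\|\le C\epsilon(\|X\|+\|q\|)\quad\text{if }\|X\|\le2.\tag{8}$$

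The *load* of a color records how often it was used recently. If $\alpha_t$ is the color of step $t$, set
$$\theta_0^\alpha=0,\qquad\theta_{t+1}^\alpha=(1-\eta\nu/2)\theta_t^\alpha+\eta\mathbf 1_{\alpha_t=\alpha}.$$
This recursion and (7) give
$$\sum_\alpha\theta_t^\alpha\le2/\nu,\qquad|y_t|\le C,\qquad\|v_t^\alpha\|\le C\theta_t^\alpha.\tag{9}$$

When all loads are small, the coordinates $v^\alpha$ cannot build up, and $y$ grows at a rate close to $\lambda$.

**Lemma 7.** *Suppose that all loads are at most $\theta$. Suppose also that $q_t=-\zeta_t\xi+\omega_t$, with seeds $\zeta_t\in[0,\epsilon]$ and errors $\|\omega_t\|\le\epsilon\min\{1,|y_t|\}$. Then $y_t\ge0$ and*
$$\min\Big\{\frac12,\ \Big(1+\frac{\eta\lambda}2\Big)y_t+\frac{\eta\zeta_t}2\Big\}\le y_{t+1}\le(1+C_1\eta)y_t+C_1\eta\zeta_t.\tag{10}$$
*If instead all seeds lie in $[-\epsilon,0]$, the same holds for $-y_t$ and $-\zeta_t$.*

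*Proof.* Put $\bar y_t=\min\{y_t,1/2\}$. We prove by induction that $y_t\ge0$ and
$$\|v_t^\alpha\|\le2C_2(\theta_t^\alpha+\epsilon)\bar y_t\quad\text{for all }\alpha,\tag{11}$$
with $C_2$ specified below. For small $\theta$ and $\epsilon$, (11) gives $\|v_t^\alpha\|\le\lambda y_t/(4\|J\|)\le y_t$.

If $y_t\le1$, then (8) and $W\xi=e_1$ give
$$-\langle e_1,\Gamma\rangle\ge\tfrac34\lambda y_t+\zeta_t-C\epsilon(y_t+\zeta_t)\ge\tfrac12(\lambda y_t+\zeta_t).$$
If $y_t>1$, then (7) gives $y_{t+1}\ge1/2$. The upper bound in (10) also follows from (7). In particular, $\bar y_{t+1}\ge\bar y_t$.

The seed contributes only to the first coordinate of $Wq_t$. So the $v$-part of $\Gamma-\nu'X$ has norm at most $C_2(\bar y_t+\epsilon\zeta_t)$, by (8) when $y_t\le1$ and by (7) otherwise. This defines $C_2$, using only $\|v_t^\alpha\|\le y_t$.

If $y_t\ge1/4$, then $\epsilon\zeta_t\le\bar y_t$. Otherwise (10) gives $\eta\zeta_t\le2(\bar y_{t+1}-\bar y_t)$. In both cases the active color satisfies
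$$\|v_{t+1}^\alpha\|\le(1-\eta\nu/2)\|v_t^\alpha\|+2C_2\big(\eta\bar y_t+\epsilon(\bar y_{t+1}-\bar y_t)\big).$$
The other colors satisfy this without the last term. Thus (11) holds at time $t+1$. The case of negative seeds follows because the $P_j$ are even. ∎

So a cell stays at zero until it is seeded. After a seed of size $\zeta>0$, it reaches $|y|\ge1/2$ within
$$\tau(\zeta)=1+\Big\lceil\frac4{\eta\lambda}\log\frac1{\eta\zeta}\Big\rceil$$
steps, and then stays in that range with the sign of the seed.

#### 4.3.2 The Loss

Put $N=2n$ and $M=24n$. We use $N$ *memory cells*, indexed by $i$, to record which examples were seen. One *clock cell*, indexed by $0$, signals that the record is complete. Then $M$ *code cells*, indexed separately by $l$, store an error-correcting encoding of the record.

For each $A\subseteq[N]$, choose $\beta^A\in\{\pm1\}^M$ so that $\langle\beta^A,\beta^{A'}\rangle\le M/2$ for $A\ne A'$. A random choice works, since $4^Ne^{-M/8}<1$. As $\|\beta^A+\beta^{A'}\|_1\le3M/2$, a point of $[-1,1]^M$ has inner product above $3M/4$ with at most one codeword. Let $E_l:[0,1]^N\to[-1,1]$ be the multi-affine function with $E_l(\mathbf 1_A)=\beta_l^A$.

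Fix the following smooth functions.

- $\sigma$ is odd and non-decreasing, equals $0$ on $[0,1/4]$, and equals $1$ on $[1/2,\infty)$.
- $\psi$ takes values in $[0,1]$, vanishes on $(-\infty,4/5]$, and has $\psi(1)=1$.
- $\pi$ is compactly supported, and $\pi(X)=\langle\xi,X\rangle$ near all active parts allowed by (9).
- $\chi_1,\dots,\chi_k$ take values in $[0,1]$, have disjoint compact supports, and satisfy $\chi_j=1$ near $u_j$.

Let $z=(i,\alpha)$ be uniform on $[N]\times[K]$. Put
$$T_1=\lceil2n\log n\rceil+\tau(\epsilon),\qquad\zeta_{\rm cl}=\epsilon e^{-C_1\eta T_1},\qquad\zeta_{\rm co}=\epsilon^2/n^2.$$
With $X$ denoting the active part of a cell for color $\alpha$, define
$$\begin{aligned}Q_z={}&-\epsilon\,\pi(X_i)-\zeta_{\rm cl}\,\pi(X_0)-\zeta_{\rm co}\,\sigma(y_0)^2\sum_lE_l\big((\sigma(y_{i'})^2)_{i'\in[N]}\big)\,\pi(X_l)\\&+\epsilon^2M\sum_{A\not\ni i}\psi\Big(\frac1M\sum_l\beta_l^A\sigma(y_l)\Big).\end{aligned}$$
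The first three terms seed the three kinds of cells. The last term charges an example if it is absent from the encoded set.

The parameter $w$ consists of $K$ blocks $x^1,\dots,x^K$ in the domain of $\phi$, together with all cell states multiplied by $\ell=s/\sqrt n$. The loss is
$$f(w,z)=\phi(x^\alpha)+\frac h2\big(\|w\|^2-\|x^\alpha\|^2\big)+\ell^2\Big[\sum_j\chi_j(x^\alpha)\sum_{\rm cells}P_j(X)+\chi_1(x^\alpha)Q_z\Big].\tag{12}$$

**Lemma 8.** *The loss (12) defines a problem with $G=\|\nabla\phi(0)\|+1$. While all loads are at most $\theta$, Algorithm 1 has $\|w_t\|\le r_0$ and $\|x_t^\alpha\|\le C\theta$, and every cell follows the dynamics of Section 4.3.1 with input $q=\nabla_XQ_z$.*

*Proof.* We first show that $\|\nabla^2Q_z\|\le C\epsilon$. This is clear for the first two terms. The partial derivatives of $E_l$ of order at most two are bounded by $4$. So the third term has $O(n)$ variables and second partials of size $O(\zeta_{\rm co}n)$, and its Hessian has norm $O(\epsilon^2)$. In the last term, at most one summand is locally nonzero. Its Hessian is a rank-one matrix plus a diagonal matrix, each of norm $O(\epsilon^2)$.

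The functions $Q_z$ and $\sum_{\rm cells}P_j$ have values $O(n)$ and gradients of norm $O(\sqrt n)$. Hence the Hessian of $f-\phi(x^\alpha)$ has an $x^\alpha$-block of norm $O(s^2)$ and a mixed block of norm $O(s)$. Its remaining block has spectrum in $[\mu+2\delta,L-2\delta]$. For small $s$, both $f-\mu\|\cdot\|^2/2$ and $L\|\cdot\|^2/2-f$ are therefore convex, so $f\in\mathcal F$. Also $f(0,z)=0$.

At the point with $x^\alpha=u_j$ and all other coordinates zero, $\nabla f$ is within $O(s)$ of $\nabla\phi(u_j)$ placed in block $\alpha$. For $j=1$, this gives the value of $G$. Since $\nabla f$ is $L$-Lipschitz and the coefficients are continuous, induction over the queries gives the following for a small enough $r_0\leq 1$. If $\|w\|\le r_0$ and $s\le r_0$, the tableau at $w$ is within $\epsilon$ of $c$, and block $\alpha$ of the $j$-th query lies in the interior of $\{\chi_j=1\}$.

At such a point, differentiating (12) gives exactly the cell dynamics, with $\|q\|\le C\epsilon\le1$. Each inactive block $x^{\alpha'}$ is multiplied by $1-\eta\nu'$, and the active block moves by $O(\eta)$. So if $\|w_0\|,\dots,\|w_t\|\le r_0$, then $\|x_{t+1}^\alpha\|\le C\theta_{t+1}^\alpha$ for every $\alpha$. By (9),
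$$\|w_{t+1}\|^2\le C\sum_\alpha(\theta_{t+1}^\alpha)^2+C\ell^2n\le C(\theta+s^2)\le r_0^2.$$
This closes the induction. ∎

#### 4.3.3 Overfitting

**Theorem 9.** *Suppose that a rule has a witness. Then there are $G,\eta_0,c_0,C'>0$ with the following property. For every large $n$ and every $\eta\le\eta_0$, there are a problem of dimension at most $C'n^{1+C'\eta}$ and a time*
$$T_0\le C'\big(n\log n+\eta^{-1}\log(n/\eta)\big)$$
*such that, with probability at least $1-C'/n$,*
$$\|w_T\|\le1\quad\text{and}\quad\operatorname{gap}(w_T)\ge c_0\qquad\text{for all }T\in[T_0,nT_0].$$

*Proof.* Use the loss (12) with
$$T_0=T_1+\tau(\zeta_{\rm cl})+\tau(\zeta_{\rm co}),\qquad K=\lceil K_0n^{16\eta/\theta}\rceil,\qquad K_0=\max\{e,(4e/(\nu\theta))^2\}.$$
Take $\eta_0\le\theta/32$. The bounds on $T_0$ and on the dimension, which is $O(nK)$, follow.

*Step 1: the loads stay small.* Since $K\le C'\sqrt n$, every color has frequency at most $2/K$ in $S$, except with probability $Ke^{-n/(3K)}\le C'/n$. Given such a sample, $\theta_t^\alpha/\eta$ is a sum of independent $[0,1]$-valued variables with mean at most $4/(K\nu\eta)$. Chernoff's inequality gives
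$$\Pr(\theta_t^\alpha>\theta)\le\Big(\frac{4e}{K\nu\theta}\Big)^{\theta/\eta}\le K^{-\theta/(2\eta)}.$$
A union bound over colors and times up to $nT_0$ gives a failure probability of at most
$$nT_0K^{-\theta/(4\eta)}\le nT_0e^{-\theta/(4\eta)}n^{-4}\le C'/n.$$
Also, every training example is drawn in the first $\lceil2n\log n\rceil$ steps, except with probability $1/n$. Assume that none of these failures occurs.

*Step 2: the sample is stored and encoded.* In $\nabla_XQ_z$, differentiating $\pi$ gives a term $-\zeta\xi$. Every other contribution to a cell has size $O(\epsilon^2)$ and contains the factor $\sigma'(y)$ for that cell, so it vanishes unless $|y|\ge1/4$. It therefore satisfies the condition on $\omega$ in Lemma 7.

Let $A_S\subseteq[N]$ be the set of first coordinates in $S$. Memory cell $i$ receives the seed $\epsilon$ exactly when an example with first coordinate $i$ is drawn. From time $T_1$ on, we thus have $(\sigma(y_i)^2)_i=\mathbf 1_{A_S}$.

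The clock receives the seed $\zeta_{\rm cl}$ at every step. By (10), its coordinate $y_0$ is at most $\zeta_{\rm cl}e^{C_1\eta t}\le1/4$ at times $t\le T_1$. It is at least $1/2$ from time $\tau(\zeta_{\rm cl})$ on.

Code cell $l$ therefore receives no seed before $T_1$. Afterwards its seed is $\zeta_{\rm co}\sigma(y_0)^2\beta_l^{A_S}$, which has a fixed sign. By Lemma 7, $\sigma(y_l)=\beta_l^{A_S}$ for all $l$ from time $T_0$ on.

*Step 3: the gap.* Let $T\in[T_0,nT_0]$. For every color, $\chi_1(x^\alpha)=1$, and $x^\alpha$ and all $v^\alpha$ have norm $O(\theta)$. The first three terms of $Q_z$ are $O(1)$. Hence, for every $z=(i,\alpha)$,
$$f(w_T,z)=\frac h2\|w_T\|^2+\ell^2\sum_{\rm cells}P_1(y,0)+24s^2\epsilon^2\,\mathbf 1_{i\notin A_S}+O(\theta+1/n).$$
The first two terms do not depend on $z$. The indicator vanishes on $S$ and has population mean at least $1/2$. So the gap is at least $12s^2\epsilon^2-C(\theta+1/n)$, which exceeds $s^2\epsilon^2$ for small $\theta$ and large $n$. ∎

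We say that a rule *overfits* if it satisfies the conclusion of Theorem 9.

**Remark.** For $\eta\ge1/n$, overfitting takes $O(\log n)$ epochs. For $\eta\le1/\log n$, the dimension is $O(n)$. This order is optimal, since the gap is uniformly $O(\sqrt{d/n})$ in expectation on the unit ball of $\mathbb R^d$.

### 4.4 The Classification

**Theorem 10.** *Let a rule satisfy Assumption 1. For sufficiently large $G$, sufficiently small $\eta_0$ and all large $n$:*

1. *If $m_{\rm tr}>0$ and the fields $D_f$ are uniformly Lipschitz, then $\mathcal E_n=\Theta(1/n)$.*
2. *If $m_{\rm tr}<0<m_{\rm fr}$, then $c_0n^{-1/2}\le\mathcal E_n\le Cn^{-1/2}\log^2n$.*
3. *If $m_{\rm fr}<0$, then the rule overfits.*

*In particular, suppose $m_{\rm fr}\ne0$. Then the gap tends to zero in probability, uniformly over problems, horizons and $\eta\le\eta_0$, if and only if $m_{\rm fr}>0$.*

*Proof.* Parts 1 and 2 are Theorems 3, 5 and 6. If $m_{\rm fr}<0$, Assumption 1(c) and the continuity of $m$ give a tableau with $m(c)<0$ that is produced with distinct queries. By Assumption 1(a,d), the corresponding function is a witness after translating it and subtracting a constant. Part 3 is then Theorem 9. The equivalence follows from part 3 and Theorem 5. ∎

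## 5 Applications to Sharpness-Aware Training

### 5.1 The Critical Radius

**Corollary 11.** *SAM has $\mathcal E_n=\Theta(1/n)$ for $0<\rho<\rho_*$ and overfits for $\rho>\rho_*$. Normalized SAM, with $a_{21}=\rho/\|g_1\|$, overfits for every $\rho>0$ when $\kappa>3+2\sqrt2$.*

*Proof.* For SAM, $J_c(H)=H_2(I+\rho H_1)$ and $\nu_c(h)=h(1+\rho h)>0$, and Assumption 1 holds. Fix a unit vector $x$. By Lemma 1, $u=(I+\rho H_1)x$ ranges over the ball with center $(1+\rho\bar h)x$ and radius $\rho r$. The largest angle $\vartheta$ between $u$ and $x$ therefore has $\sin\vartheta=\rho r/(1+\rho\bar h)$. Moreover,
$$\min_{H_2}\langle x,H_2u\rangle=\bar h\langle x,u\rangle-r\|u\|.$$
So $m(c)$ has the sign of $\bar h\cos\vartheta-r$. Since $\bar h^2-r^2=\mu L$, this is the sign of
$$\frac{\sqrt{\mu L}}{\bar h}-\frac{\rho r}{1+\rho\bar h},$$
which is positive for $\rho<\rho_*$ and negative for $\rho>\rho_*$. The tableau is constant, so Lemma 1(b) gives $m_{\rm tr}\ge m(c)$ and a uniform Lipschitz bound. Theorem 10 applies.

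For normalized SAM, any function with $\phi(0)=0$ and $0<\|\nabla\phi(0)\|<\rho/\rho_*$ is a witness. Theorem 9 applies, as it does not require bounded coefficients. ∎

The angle computation is in the spirit of Gustafson's (1968) criterion for a product of positive operators to be positive.

### 5.2 Renormalization

**Corollary 12.** *SSAM overfits for $\rho>\rho_*$. For $0<\rho<\rho_*$, it has $\mathcal E_n\le Cn^{-1/2}\log^2n$. If in addition $\kappa>9$, then $\mathcal E_n\ge c_0n^{-1/2}$ for large $n$.*

*Proof.* On $\mathcal F$ we have $(1+\rho\mu)\|g_1\|\le\|g_2\|\le(1+\rho L)\|g_1\|$, so Assumption 1 holds. Rescaling $b$ does not change $m(c)$. Hence SSAM has the same frozen margin as SAM.

It remains to show that $m_{\rm tr}<0$ when $\kappa>9$. Take $h\in(\mu,L)$ and a symmetric $2\times2$ matrix $H$ with spectrum in $(\mu,L)$. By Lemma 14, there is a function
$$\phi(w)=\frac h2\|w\|^2+P\big(w-(1+\rho h)e_1\big)$$
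in $\mathcal F$, where $P$ is supported in a ball of radius less than $\rho h$ and equals $\frac12\langle X,(H-hI)X\rangle$ near $0$.

At $w=e_1$, we have $g_1=he_1$ and $g_2=h(1+\rho h)e_1$. The derivative of $D_\phi=\|g_1\|g_2/\|g_2\|$ in a direction $x$ is therefore
$$hx_1e_1+(Hx)_2\,e_2.$$
Take $x=(\sqrt3/2,1/2)$. Let $h\to\mu$ and $Hx\to\bar hx-re_2$, as Lemma 1 permits. The inner product of the derivative with $x$ tends to
$$\frac34\mu+\frac14\bar h-\frac12r=\frac{9\mu-L}8<0.$$
Theorem 10 gives the claims for large $G$. Rescaling the losses to $t^2f(\cdot/t,z)$ extends them to every $G>0$. ∎

**Remark.** Read the Lipschitz hypothesis of Tan et al. (2024) on a ball containing all queries, since it cannot hold globally under strong convexity. Corollary 12 then shows that their $O(1/n)$ stability bound for SSAM fails when $\kappa>9$. Their frozen contraction estimate still implies generalization, through Theorem 5.

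### 5.3 The Strongest Penalty That Generalizes

For a tableau with $\sum_jb_j>0$, put $\bar a_j=\sum_{i<j}a_{ji}$ and define its *penalty strength*
$$\rho(c)=\frac{\sum_jb_j\bar a_j}{\sum_jb_j}.$$
On a quadratic with Hessian $H$, the frozen field is proportional to $(I+\rho(c)H+O(H^2))\nabla f$. To first order, this is the gradient of $f+\frac{\rho(c)}2\|\nabla f\|^2$. Both SAM and SSAM have $\rho(c)=\rho$.

**Theorem 13.**

- (a) *Suppose that a rule satisfying Assumption 1(a) produces, with distinct queries, a tableau with $\rho(c)>1/L$. Then it overfits for all sufficiently small $\mu$.*
- (b) *For every $0<\mu<L$ and $0<\rho\le1/L$, the rule*
$$D_f(w)=\tfrac12\nabla f(w)+\tfrac12\nabla f\big(w+2\rho\nabla f(w)\big)\tag{13}$$
*has penalty strength $\rho$, agrees with SAM on quadratics, and has $\mathcal E_n=\Theta(1/n)$.*

*Proof.* (a) Choose $\rho'\in(1/L,\rho(c))$. In $\mathbb R^2$, put
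$$x=e_1,\qquad p_j=te_2+t^2(\rho'-\bar a_j)e_1,\qquad x_j=x+\sum_{i<j}a_{ji}p_i.$$
Then $\|p_j\|^2=t^2+O(t^4)$ and $\langle p_j,x_j\rangle=\rho't^2+O(t^4)$. Fix $t>0$ so small that $\|p_j\|^2<L\langle p_j,x_j\rangle$ for all $j$. For small $\mu$, Lemma 1(a) gives admissible $H_j$ with $p_j=H_jx_j$. For these matrices,
$$\langle x,J_c(H)x\rangle=t^2\big(\rho'-\rho(c)\big)\sum_jb_j<0.$$
Also $\nu_c(h)=h\sum_jb_j+O(h^2)$ is positive for small $h>0$. The function producing $c$ remains in $\mathcal F$ as $\mu$ decreases, so it gives a witness. Apply Theorem 9.

(b) On a quadratic, (13) equals $(I+\rho H)\nabla f$, as does SAM. For a unit vector $x$, let $p_1=H_1x$, $u=x+2\rho p_1$ and $p_2=H_2u$. Since $H_j\succeq H_j^2/L\succeq\rho H_j^2$,
$$2\langle x,J_c(H)x\rangle=\langle p_1,x\rangle+\langle p_2,u\rangle-2\rho\langle p_1,p_2\rangle\ge\rho\|p_1-p_2\|^2.$$
If $p_1=p_2$, the left side equals $2\langle p_1,x\rangle\ge2\mu$. So it is always positive, and $m(c)>0$ by Lemma 1(c). The tableau is constant, so Theorem 3 applies. ∎

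The rule (13) belongs to the gradient-norm penalty family of Zhao et al. (2022), and the inequality in part (b) is of Dahlquist–Jeltsch type. For large $\kappa$, it generalizes at a penalty about $\sqrt\kappa/4$ times stronger than SAM tolerates, at the same cost.

## 6 Conclusion

We have shown that, away from zero margins, contraction with frozen coefficients is necessary and sufficient for dimension-free generalization of the rules in Algorithm 1. Contraction of the actual update then separates the rate $1/n$ from $n^{-1/2}$.

The results are worst-case statements for batch size one and small constant learning rates, and the constant gap in Theorem 9 may be very small. We have not settled the cases where a margin is exactly zero, or the exact rate when $m_{\rm tr}>0$ but the fields are not uniformly Lipschitz. It also remains open whether the logarithms in Theorem 5 are needed, and what the criterion becomes for mini-batches, momentum and coordinate-wise preconditioning.

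## Appendix A. Localizing a Quadratic

**Lemma 14.** *Let $\Sigma$ be symmetric and let $\delta>0$. There is an even, smooth, compactly supported function $P$ that equals $\frac12\langle X,\Sigma X\rangle$ on a ball about $0$, and whose Hessian is everywhere within $\delta$ of $\{t\Sigma:0\le t\le1\}$. We may make either this ball arbitrarily large or the support arbitrarily small.*

*Proof.* Let $\varphi$ be smooth and $[0,1]$-valued, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $0<\epsilon\le1$, put
$$P(X)=\varphi(\epsilon\log\|X\|)\cdot\tfrac12\langle X,\Sigma X\rangle.$$
The first factor equals $1$ near $0$. Its gradient is $O(\epsilon/\|X\|)$ and its Hessian is $O(\epsilon/\|X\|^2)$. Hence
$$\nabla^2P=\varphi(\epsilon\log\|X\|)\,\Sigma+O(\epsilon\|\Sigma\|),$$
and a small $\epsilon$ gives the first claim. Replacing $P$ by $t^2P(\cdot/t)$ rescales the ball and the support without changing the set of Hessians. ∎
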